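# The effective dimension of stochastically ordered ridge mixtures

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When a health response can only worsen with each of several exposures, its conditional distribution may be modeled as a mixture of monotone dose–response surfaces. Bornkamp, Ickstadt and Dunson built these surfaces from positive combinations of monotone ridge functions and argued that order constraints lower the effective dimension of density regression. This article determines that dimension for ridge mixtures. We allow any mixing distribution with exponential tails and assume Hölder smoothness $s$ in the response, with no smoothness in the $k$ predictors. For fixed $k\geqslant2$ and a design density bounded above and below, the minimax squared $L_2$ risk is $n^{-2s/(2s+d)}$ up to logarithms. The dimension $d$ is explicit, has a phase transition, and is less than $2s+3$ for every $k$. When $k$ and $n/k$ both diverge, the worst-case risk over designs is $(k/n)^{2s/(4s+3)+o(1)}$. For $s\leqslant2$ and under two further regularity conditions, a retuned version of the original Dirichlet process prior attains this rate in squared Hellinger distance, up to a power of $\log n$, without knowledge of $s$ or the design.

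*Keywords*: Curse of dimensionality; Density regression; Minimax rate; Nonparametric Bayes; Ridge function; Stochastic order.

## 1. INTRODUCTION

Epidemiologic studies often record many exposures together, and the health risk of interest usually lies in a tail of the response. One then needs the whole distribution of $y\in\mathbb R$ given $x\in\mathcal X=[0,1]^k$. Smoothness in $y$ alone does not permit uniformly consistent estimation (Li *and others*, 2021). With smoothness in $x$ as well, the exponent of the optimal rate still tends to zero as the number of relevant predictors grows (Efromovich, 2007; Norets and Pati, 2017).

Stochastic ordering is an alternative assumption that can often be defended on biological grounds, see Wang and Dunson (2011) and Henzi *and others* (2021). Bornkamp *and others* (2010) imposed it in several predictors through a normal mixture whose means are positive linear combinations of monotonic ridge (plcmr) functions. They proposed it as a remedy for the curse of dimensionality and left high-dimensional predictors for future work. Ordering by itself cannot be the remedy. Even with standard normal errors, the minimax squared error for a bounded monotone mean is at least of order $n^{-1/k}$ (Han *and others*, 2019). The question is therefore whether the ridge structure helps, and whether its benefit survives unrestricted mixing.

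Existing results cover simpler situations. For one regression function, bounded combinations of sigmoidal ridge functions have metric entropy of order $\epsilon^{-2k/(k+1)}$ (Siegel and Xu, 2024, building on Barron, 1993, and Makovoz, 1996). This gives the risk $n^{-(k+1)/(2k+1)}$. Jiang and Guntuboyina (2021) treat mixtures of linear regressions with known variance, and Balabdaoui *and others* (2023) treat stochastic ordering in a single index. A mixture of plcmr functions, however, resembles an infinitely wide network with two hidden layers, whose second layer may be arbitrarily steep. Entropy upper bounds for norm-constrained deep networks are given by Barron and Klusowski (2018) and Nakhleh and Nowak (2026). We know of no minimax or posterior rate for the mixture model.

We find its minimax exponent for every $s>0$ and $k\geqslant2$. Section 2 states the rates, Section 3 applies them to the Dirichlet process prior, and Section 4 discusses their scope. The supplementary material at the end contains all proofs.

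## 2. METHODOLOGY

### 2.1 *Ridge mixtures*

Let $k\geqslant 2$, and let $\mathbb S^k$ be the probability simplex in $\mathbb R^k$. Write $\mathcal R$ for the functions

$$\mu^0(x)=\int 1\{a'x\geqslant t\}\,Q(\mathrm da,\mathrm dt),\tag{2.1}$$

where $Q$ is a probability measure on $\mathbb S^k\times[0,2]$. Thresholds $t=0$ and $t>1$ give the constants 1 and 0. Call a function a *ridge integral* if it is a constant plus an integral of these half-space indicators against a finite positive measure. Every plcmr function is a ridge integral, and $\mathcal R$ consists of the ridge integrals with values in $[0,1]$.

A *ridge mixture* is a family $f=(f_x)$ in which $f_x$ is the density of

$$\mu(x)=\beta_0+\beta_1\mu^0(x),\qquad \beta_1\geqslant0,\tag{2.2}$$

for a random triple $(\beta_0,\beta_1,Q)$ with an arbitrary joint law. Each subject thus has a dose–response surface of its own, which may have jumps. The family is stochastically increasing in $x$. Absorbing the normal error into $\beta_0$ shows that the plcmr mixtures of Bornkamp *and others* (2010) have this form.

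We observe $n$ independent pairs with $X_i\sim\lambda$ and $Y_i\mid X_i\sim f_{X_i}$. Let $\mathcal F=\mathcal F_\lambda(s,B)$ contain the ridge mixtures with

$$\|f_x\|_{C^s}\leqslant B\ \text{ for all }x\in\operatorname{supp}\lambda,\qquad E\exp\{(|\beta_0|+\beta_1)/B\}\leqslant B.\tag{2.3}$$

Here $C^s$ is the Hölder space on $\mathbb R$: derivatives of order less than $s$ are bounded, and the last is Hölder of order $s-\lceil s\rceil+1$. Throughout, $B$ is fixed and exceeds a sufficiently large constant depending only on $s$. The minimax risk, with $\lambda$ regarded as known, is

$$R_n(\lambda)=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|^2,\qquad \|g\|^2=\iint g_x(y)^2\,\mathrm dy\,\lambda(\mathrm dx).$$

### 2.2 *Minimax rate*

Put

$$p=\frac{2k}{k+1},\qquad d_0=2s+1+p,\qquad d=d(s,k)=\min\Big\{d_0,\ 1+\frac{k\,d_0}{k+1}\Big\}.$$

THEOREM 2.1 (Effective dimension) Fix $s>0$ and $k\geqslant2$, and let $\lambda$ have a density on $\mathcal X$ bounded away from zero and infinity. There is a constant $C$ such that, for all large $n$,

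$$(\log n)^{-C}\,n^{-2s/(2s+d)}\leqslant R_n(\lambda)\leqslant(\log n)^{C}\,n^{-2s/(2s+d)}.$$

*Proof.* Sections A and B of the supplementary material give the upper and lower bounds. □

The problem is thus as hard as estimating an $s$-smooth density of $d<2s+3$ variables. For $s=2$, the exponent is $36/83$ with 2 predictors and $44/119$ with 10, and it always exceeds $4/11$. Under ordering alone, it is at most $1/10$ with 10 predictors. As $s\to\infty$, it tends to $(k+1)/(2k+1)$, the exponent for a single regression function.

The formula has an informal explanation. At resolution $h$ in the response, accuracy $h^s$ requires about $h^{-2s-1}$ surfaces. Each carries $h^{-p}$ bits, for a total of $h^{-d_0}$. The transition occurs at $d_0=k+1$, where this total equals the number of cells of side $h$ in the $(x,y)$ space. Beyond it, the additional information is carried by the positions of jumps, at scales finer than $h$.

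### 2.3 *High-dimensional predictors*

THEOREM 2.2 (Many predictors) Fix $s>0$. There is a constant $C$, depending only on $s$ and $B$, for which the following hold.

(i) For every $k$, every design $\lambda$ and every $n\geqslant3k$,
$$R_n(\lambda)\leqslant C\{\log(n/k)\}^C(k/n)^{2s/(4s+3)}.$$

(ii) If $k\to\infty$ and $n/k\to\infty$, then $\sup_\lambda R_n(\lambda)=(k/n)^{2s/(4s+3)+o(1)}$.

(iii) Restrict $\mu^0$ to mixtures of functions $G(a'x)$, with $a\in\mathbb S^k$ and $G:[0,1]\to[0,1]$ nondecreasing and $B$-Lipschitz. For this subclass, (i) holds with $\log(2k)$ in place of $k$.

*Proof.* Section A gives the upper bounds and Section B.4 the lower bound. □

Under (iii), consistent estimation is possible whenever $\log k=o(n)$, even if every predictor affects the response.

## 3. APPLICATION TO THE DIRICHLET PROCESS PRIOR

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, and put

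$$f_{P,x}(y)=\int\phi_\sigma\{y-\mu(x)\}\,P(\mathrm d\mu,\mathrm d\sigma),\qquad P\sim DP(MP_0).$$

Under $P_0$, the function $\mu$ has the form (2.2) with $\mu^0(x)=\sum_{j=1}^Jw_jG(\alpha_j'x,m_j,\nu_j)$. The two-sided power distribution function $G(u,m,\nu)$ equals $m(u/m)^\nu$ for $u\leqslant m$ and $1-(1-m)\{(1-u)/(1-m)\}^\nu$ otherwise. The parameters are drawn independently, given $J$, as follows:

- $\sigma^{-2}$ is exponential and $\beta_0$ is normal, while $\beta_1$ is exponential with positive probability and zero otherwise. These three laws are fixed.
- $J-1\sim\mathrm{Poi}(\rho)$.
- $w$, $\alpha_j$, $m_j$ and $\nu_j$ are uniform on $\mathbb S^J$, $\mathbb S^k$, $(0,1)$ and $(1,n^6)$.

We set $M=\rho=e^{-k}$. This differs from the prior of Bornkamp *and others* (2010) in three ways: the process is not truncated, the stated values replace hyperpriors, and the upper limit for $\nu$ is $n^6$ instead of 20.

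Let $s\leqslant2$. Write $\dot f_x$ for $\partial_yf_x$ if $s>1$, and for 0 otherwise. We use two conditions on the truth.

**(C1)** There is $\Lambda_x\geqslant f_x+|\dot f_x|$ with $\iint\Lambda_x^2/f_x\,\mathrm dy\,\mathrm d\lambda\leqslant B$ and
$$|f_x(y+v)-f_x(y)-v\dot f_x(y)|\leqslant\Lambda_x(y)|v|^s\qquad(|v|\leqslant1).$$

**(C2)** If $(a,t)$ is drawn from the random measure $Q$, independently of $X\sim\lambda$, then $\Pr(|a'X-t|\leqslant\delta)\leqslant n^2\delta$ for all $\delta>0$.

Condition (C1) is a local Hölder condition of the kind used by Shen *and others* (2013). Condition (C2) holds for the uniform design when $k\leqslant n$. It holds for every design if $t$ has a conditional density, given $a$, bounded by $n^2/2$.

Let $d_H^2(f,g)=\iint(\sqrt{f_x}-\sqrt{g_x})^2\,\mathrm dy\,\mathrm d\lambda$.

THEOREM 3.1 (Posterior contraction) Fix $0<s\leqslant2$.

(i) There is a constant $C$ such that, as $n\to\infty$,
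$$E_f\,\Pi\big\{d_H^2(f,f_P)>(\log n)^C(k/n)^{2s/(4s+3)}\ \big|\ \text{data}\big\}\to0,$$
uniformly over $2\leqslant k\leqslant n$, all designs $\lambda$, and all $f\in\mathcal F_\lambda(s,B)$ satisfying (C1) and (C2).

(ii) If $k\to\infty$ and $n/k\to\infty$, every estimator has worst-case $d_H^2$ risk at least $(k/n)^{2s/(4s+3)+o(1)}$ over the same pairs $(\lambda,f)$.

*Proof.* Section C proves (i), and Section B.4 proves (ii). □

## 4. CONCLUSIONS

Ridge mixtures keep the rate exponent bounded away from zero in every dimension, which stochastic ordering alone does not. The gain comes from a real restriction. The conditional mean of a ridge mixture is a ridge integral, and some monotone functions cannot be approximated by these (Daniels and Velikova, 2010).

The logarithmic factors remain undetermined. The estimator behind Theorem 2.1 searches a large net and is not meant for computation. For fixed $k$, our posterior bound has the exponent $2s/(4s+3)$, which falls short of the minimax exponent by $O(1/k)$. We do not know whether the posterior closes this gap.

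## SUPPLEMENTARY MATERIAL

### A. *Upper bounds*

Write $\mathrm{Ent}(E,\delta)$ for the logarithm of the covering number of $E$ at radius $\delta$. For $0<h<1$, the notation $U\lessapprox V$ means $U\leqslant C\{\log(e/h)\}^CV$. Constants depend only on $s$ and $B$, except in (F3) and Section A.3, where they may also depend on $k$ and the design density.

#### A.1 *Tools*

Over a finite net contained in $\mathcal F$, minimize the empirical mean of $\gamma(g)=\int g_X(y)^2\,\mathrm dy-2g_X(Y)$. The variable $\gamma(g)-\gamma(f)$ is bounded by $3B$, with mean $\|g-f\|^2$ and variance at most $CB\|g-f\|^2$. Bernstein's inequality and a union bound give

$$R_n(\lambda)\leqslant C\big[\epsilon^2+\{1+\mathrm{Ent}(\mathcal F,\epsilon)\}/n\big].\tag{A.1}$$

We use three known facts.

**(F1)** Under any probability measure, half-space indicators have an $L_1$ net of radius $\eta<1$ and log-size at most $Ck\log(2/\eta)$ (van der Vaart and Wellner, 1996, Theorem 2.6.4).

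**(F2)** Each $\mu^0\in\mathcal R$ is within $\eta$ in $L_2(\lambda)$ of an average of $\lceil\eta^{-2}\rceil$ indicators. This is Maurey's argument of sampling from $Q$.

**(F3)** Each $\mu^0\in\mathcal R$ is uniformly within $\eta<1$ of an average of at most $C\eta^{-p}$ indicators.

For (F3), a finite set system with $O(m^k)$ traces on any $m$ elements, $k>1$, has a subset of size $O(\eta^{-2k/(k+1)})$ that preserves all proportions within $\eta$ (Matoušek *and others*, 1993; Matoušek, 1995). Apply this to a sample of half-spaces from $Q$ that approximates $\mu^0$ uniformly, with one set for each $x$. The trace condition holds because $m$ half-spaces create $O(m^k)$ sign patterns. Ma *and others* (2022) use discrepancy in the same way.

The next lemma is a standard consequence of the Dudley and Sudakov inequalities.

LEMMA A.1 (Convex hulls) Let $E$ be a set of diameter at most $R$ in a Hilbert space, with $\mathrm{Ent}(E,\delta)\leqslant A/\delta^2$ for all $\delta\geqslant\epsilon$. Then
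$$\mathrm{Ent}(\overline{\operatorname{conv}}\,E,3\epsilon)\leqslant CA\epsilon^{-2}\log^2(2+R/\epsilon).$$

*Proof.* A minimal $\epsilon$-net $E_0$ has $\mathrm{Ent}(E_0,\delta)\leqslant4A/\max(\delta,\epsilon)^2$. By Dudley's inequality, its Gaussian width is at most $C\sqrt A\log(2+R/\epsilon)$. Its convex hull has the same width, so Sudakov's inequality gives the claim. □

#### A.2 *Proof of Theorem 2.2(i) and (iii)*

Let $K$ be a smooth kernel supported on $[-1,1]$, with integral 1 and vanishing moments of orders $1,\ldots,\lceil s\rceil$. Put $K_h=h^{-1}K(\cdot/h)$. Choose $T=C\log(e/h)$ so that $|\beta_0|+\beta_1\leqslant T$ with probability at least $1-h^{2s+1}$. On this event, $\mu\in\mathcal R_T=-T+2T\mathcal R$.

Let $g_x(y)$ be the expectation of $K_h\{y-\mu(x)\}$ conditional on the event. Then $|g_x-f_x|\leqslant Ch^s$ for $x\in\operatorname{supp}\lambda$. On $|y|>T+1$, the function $g_x$ vanishes and $f_x^2$ has integral at most $Bh^{2s+1}$. Hence $\|f-g\|\lessapprox h^s$, and $g$ lies in the closed convex hull of

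$$\mathcal D=\big\{K_h\{y-\mu(x)\}:\mu\in\mathcal R_T\big\}.$$

Elements of $\mathcal D$ have norm at most $Ch^{-1/2}$, and

$$\|K_h(\cdot-u)-K_h(\cdot-v)\|_2\leqslant Ch^{-1/2}\min(1,|u-v|/h).\tag{A.2}$$

By (F1) and (F2), $\mathrm{Ent}(\mathcal D,\delta)\lessapprox kh^{-3}\delta^{-2}$ for $\delta\geqslant h^s$. Lemma A.1 then covers $\mathcal F$ at radius $\lessapprox h^s$ with log-size $\lessapprox kh^{-2s-3}$. Taking $h=(k/n)^{1/(4s+3)}$ in (A.1) proves (i).

For (iii), the profiles $G$ have uniform entropy at most $C/\eta$ at radius $\eta<1$. Sampling coordinates with probabilities $a$ shows that the functions $a'x$ have $L_2(\lambda)$ entropy at most $C\eta^{-2}\log(2k)$. By Lemma A.1, the restricted class of functions $\mu^0$ has entropy at most $C\log(2k)\,\eta^{-2}\log^2(2/\eta)$. Use this in place of (F1) and (F2). □

#### A.3 *The upper bound in Theorem 2.1*

Replacing (F2) by (F3) gives, for $h^s\leqslant\delta\leqslant Ch^{-1/2}$,

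$$\mathrm{Ent}(\mathcal D,\delta)\lessapprox(\delta h^{3/2})^{-p}\lessapprox h^{-1-p}\delta^{-2}.$$

Thus $\mathcal F$ has a cover of radius $\lessapprox h^s$ and log-size $\lessapprox h^{-d_0}$.

For a second cover, put $\Delta=h^{d_0/(k+1)}$, and round $x$ down to $[x]$ on a grid of mesh $\Delta$. Write $g_x=g_{[x]}+(g_x-g_{[x]})$. Covering a univariate Hölder ball on $[-T-1,T+1]$ at each grid point covers the first term at radius $\lessapprox h^s$, with log-size $\lessapprox\Delta^{-k}h^{-1}$.

The second term lies in the closed convex hull of the set $\mathcal E$ of functions

$$w(x)\,\Psi\{\mu(x),\mu([x])\},\qquad\mu\in\mathcal R_T,$$

where

$$w(x)=\mu(x)-\mu([x]),\qquad\Psi(u,v)=\frac{K_h(\cdot-u)-K_h(\cdot-v)}{u-v}.$$

The divided difference $\Psi$ is an average of translates of $-K_h'$, which also defines it at $u=v$. This representation and the quotient rule give

$$\|\Psi\|_2\leqslant Ch^{-3/2},\qquad\|\nabla\Psi(u,v)\|_2\leqslant\frac{Ch^{-3/2}}{\max(h,|u-v|)}.\tag{A.3}$$

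A half-space separates $X$ from $[X]$ with probability at most $C\Delta$. Hence $\int|w|\,\mathrm d\lambda\lessapprox\Delta$. By (A.2), elements of $\mathcal E$ have norm $\lessapprox R:=\sqrt\Delta/h$.

Fix $h^{C}\leqslant\theta\leqslant1$. We approximate the two factors separately. By (F3), some $\hat\mu$ built from $\lessapprox(\theta h)^{-p}$ indicators has $\|\hat\mu-\mu\|_\infty\leqslant\theta h$. Next sample $\lceil1/(h\theta^2)\rceil$ indicators $I$ from the measure representing $(\mu+T)/(2T)$, and let $\hat w$ be the average of $2T\{I(x)-I([x])\}$. For some realization,

$$\int(\hat w-w)^2\,\mathrm d\lambda\lessapprox\Delta h\theta^2.$$

By (A.3), the $L_2(\mathrm dy)$ error of $\hat w(x)\Psi\{\hat\mu(x),\hat\mu([x])\}$ is at most

$$C\theta h^{-1/2}\min\{1,|w(x)|/h\}+Ch^{-3/2}|\hat w(x)-w(x)|.$$

Its square has integral $\lessapprox\theta^2R^2$.

Now discretize the indicators by (F1), under the average of the laws of $X$ and $[X]$, at a radius equal to a high power of $h$. The approximant changes only on a set of probability $\lessapprox h^{C'}$, with $C'$ as large as we wish. On that set its $L_2(\mathrm dy)$ norm is $\lessapprox h^{-3/2}$. Since $1\leqslant p\leqslant2$, we obtain a cover of $\mathcal E$ with radius $\lessapprox\theta R$ and log-size

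$$\lessapprox(\theta h)^{-p}+h^{-1}\theta^{-2}\leqslant2h^{-p}\theta^{-2}.$$

Therefore $\mathrm{Ent}(\mathcal E,\delta)\lessapprox\Delta h^{-2-p}\delta^{-2}$ for $\delta\geqslant h^s$. By Lemma A.1, $\mathcal F$ has a cover of radius $\lessapprox h^s$ and log-size

$$\lessapprox\Delta^{-k}h^{-1}+\Delta h^{-1-d_0}=2h^{-1-kd_0/(k+1)}.$$

Use the smaller of the two covers in (A.1), with $h=n^{-1/(2s+d)}$. □

### B. *Lower bounds*

Here $k$ is fixed and $h\to0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending on $k$ and $s$. A quantity is *negligible* if it is $O(h^l)$ for every $l$. Put

$$L=\log^3(1/h),\qquad r=h^{2/(k+1)},\qquad\eta=1/(8k).$$

Nearly orthogonal ridge functions also underlie the lower bounds of Makovoz (1996) and Siegel and Xu (2024). Here many surfaces must each carry many independent signs while their mixture stays smooth in $y$. We arrange this by pairing the surfaces so that their contributions cancel outside thin slabs.

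#### B.1 *Ridge integrals with local signs*

Let $\chi$ be the product of $k$ densities proportional to $\exp[-1/\{(t-1)(2-t)\}]$ on $(1,2)$, and put $\psi(x)=\int\cos(\zeta'x)\chi(\zeta)\,\mathrm d\zeta$. The standard Fourier decay of this bump gives $|\psi(x)|\leqslant C\exp(-\|x\|_\infty^{1/2}/C)$. Also $1/2\leqslant\psi\leqslant1$ on $\|x\|_\infty\leqslant2\eta$.

Divide $\mathcal X$ into $\lfloor1/(Lr)\rfloor^k\asymp h^{-p}L^{-k}$ equal cubic cells. Let $c(x)$ be the center of the cell containing $x$. For signs $\xi=(\xi_c)$ indexed by the centers, put

$$u_\xi(x)=\frac hL\sum_c\xi_c\,\psi\Big(\frac{x-c}r\Big),\qquad v(x)=\frac hL\,\psi\Big(\frac{x-c(x)}r\Big).$$

LEMMA B.1 (Local signs) The difference $u_\xi(x)-\xi_{c(x)}v(x)$ is uniformly negligible. For all but a negligible fraction of $\xi$, both functions $\eta\mathbf1'x\pm u_\xi(x)$ are ridge integrals. Call these $\xi$ *good*.

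*Proof.* Every other center is at distance at least $Lr/2$ from $x$, which proves the first claim.

In polar coordinates, $\psi(x)=\int\gamma_\theta(\theta'x)\,\mathrm d\theta$. Here $\mathrm d\theta$ is the uniform distribution on $\mathbb S^k$, and $\gamma_\theta(t)=C_k\int_0^\infty\cos(\varrho t)\chi(\varrho\theta)\varrho^{k-1}\,\mathrm d\varrho$. Integration by parts gives $|\gamma_\theta'(t)|\lesssim(1+t^2)^{-1}$. Thus $u_\xi(x)=\int U_\theta(\theta'x)\,\mathrm d\theta$, where

$$U_\theta'(t)=\frac h{Lr}\sum_c\xi_c\,\gamma_\theta'\Big(\frac{t-\theta'c}r\Big).$$

Some coordinate of $\theta$ is at least $1/k$. Summing along that coordinate first shows that the squared coefficients of the signs total $\lesssim h^2L^{-2}r^{-k-1}=L^{-2}$. Moreover, $U_\theta'(t)$ is Lipschitz in $(\theta,t)$ with constant $h^{-O(1)}$. Hoeffding's inequality on a net of size $h^{-O(1)}$ gives $|U_\theta'(t)|\leqslant\eta$ on $\mathbb S^k\times[0,1]$, outside a negligible fraction of signs.

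Then $\eta t\pm U_\theta(t)$ is nondecreasing on $[0,1]$. Set $t=\theta'x$, integrate over $\theta$, and add $\eta(1-1/k)\mathbf1'x$. □

#### B.2 *A family of smooth mixtures*

Put $\kappa=\eta^2/\pi$ and choose

$$(A,N)=\begin{cases}\big(\lfloor\kappa h^{-2s/k}\rfloor,\ 1\big),&d_0\leqslant k+1,\\ \big(\lfloor\kappa r/h\rfloor,\ \lceil h^{1-d_0/(k+1)}\rceil\big),&d_0>k+1.\end{cases}$$

In both cases $1\leqslant A\leqslant\kappa r/h$ and $A^kN^{k+1}\asymp h^{-2s}$. Let $j=(b,a,z,t)$ range over

$$b\in4\pi h\mathbb Z\cap(0,1],\qquad a\in\{2\eta+\eta/A,\ 2\eta+2\eta/A,\ldots,3\eta\}^k,$$

$$z\in\frac\eta h\big(\{1\}\times\{1/N,2/N,\ldots,1\}^{k-1}\big),\qquad t\in\{0,1/N,\ldots,1-1/N\}.$$

There are $m\asymp(AN)^k/h$ indices. The number of pairs $(j,c)$ is

$$D\asymp h^{-d_0}N^{-1}L^{-k}\asymp h^{-d}L^{-k}.$$

Define the tilted staircase

$$g_j(x)=b+a'x+h(\lfloor z'x-t\rfloor-z'x),$$

and define $g_j^*$ by replacing $t$ with $t+1/(4N)$. Then $g_j^*=g_j-h1_{S_j}$, where $S_j$ is the set on which the fractional part of $z'x-t$ is less than $1/(4N)$.

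Since $a-hz\geqslant\eta\mathbf1$, the functions $g_j\pm u_\xi$ and $g_j^*\pm u_\xi$ are ridge integrals for good $\xi$. After adding $1/4-b$, they take values in $[0,1]$ and so belong to $\mathcal R$.

Fix one good $\xi^0$. Let $\Gamma_j^\sigma$ be the equal mixture of four normal densities with variance $\sigma^2$ and means $g_j\pm u_{\xi^0}$ and $g_j^*\pm u_{\xi^0}$. Put $\bar f=m^{-1}\sum_j\Gamma_j^1$. For an array $\boldsymbol\xi=(\xi_j)$ of good sign vectors, set

$$f^{\boldsymbol\xi}=\bar f+\frac1{Lm}\sum_j\Big\{\tfrac12\phi_h(y-g_j-u_{\xi_j})+\tfrac12\phi_h(y-g_j^*+u_{\xi_j})-\Gamma_j^h\Big\}.\tag{B.1}$$

This is a ridge mixture despite the negative terms. Collect the terms of the $\Gamma_j^1$ and $\Gamma_j^h$ whose means differ only in $b$. Each resulting surface receives the intercept weight

$$\frac1{4m}\sum_b\{\phi_1(\cdot-b)-L^{-1}\phi_h(\cdot-b)\}.$$

On $[-1,2]$, this is nonnegative because $\sum_b\phi_1(\cdot-b)\gtrsim1/h$ and $\sum_b\phi_h(\cdot-b)\lesssim1/h$. Elsewhere every summand is nonnegative. The total mass in (B.1) is 1. Hence (2.2) holds with $\beta_1=1$ and a uniformly sub-Gaussian intercept. The joint law of this intercept and the label of the surface does not depend on $\boldsymbol\xi$.

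By Lemma B.1,

$$f^{\boldsymbol\xi}-\bar f=\frac1{Lm}\sum_j\xi_{j,c(x)}V_j+\text{remainder},\tag{B.2}$$

where

$$4V_j=\phi_h(y-g_j-v)-\phi_h(y-g_j+v)-\phi_h(y-g_j^*-v)+\phi_h(y-g_j^*+v).$$

The remainder and its $y$-derivatives of any fixed order are negligible, both uniformly and in $L_2$. Note that $V_j=0$ for $x\notin S_j$.

Call an array *admissible* if all its vectors are good and

$$|\partial_y^l(f^{\boldsymbol\xi}-\bar f)|\leqslant h^{s-l}\bar f\quad\text{everywhere},\qquad 0\leqslant l\leqslant\lceil s\rceil.\tag{B.3}$$

At least half of the $2^D$ arrays are admissible for small $h$. To see this, note that for given $x$, $a$ and $z$, at most one $t$ has $x\in S_j$. Summing over $b$ therefore gives

$$m^{-2}\sum_j(\partial_y^lV_j)^2\lesssim m^{-2}A^kN^{k-1}h^{-2-2l}\asymp h^{2s-2l}.$$

On $|y|\leqslant4$, the density $\bar f$ is bounded below. Hoeffding's inequality bounds the $l$th derivative of the main term in (B.2) by $h^{s-l}\bar f/2$, at any given point, except with probability $2e^{-L^2/C}$. The boundaries of the $S_j$ cut $\mathcal X$ into $h^{-O(1)}$ convex pieces. On each piece this derivative has Lipschitz constant $h^{-O(1)}$, so a union bound over nets gives (B.3) for $|y|\leqslant4$.

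For $|y|>4$, use that all means lie in $[-2,2]$. The left side of (B.3) is $\lesssim h^{-1-l}e^{-y^2/(10h^2)}$, whereas $\bar f\geqslant e^{-2y^2}$. Finally, a union bound shows that all $m$ vectors are good outside a negligible fraction of arrays.

Interpolating between the two highest orders in (B.3) bounds the $C^s$ norm by a constant depending only on $s$. Thus admissible arrays give members of $\mathcal F$. They also satisfy $f^{\boldsymbol\xi}\leqslant1$ and, for every $x$,

$$\mathrm{KL}(f_x^{\boldsymbol\xi},\bar f_x)\leqslant h^{2s}.\tag{B.4}$$

#### B.3 *Separation*

LEMMA B.2 (Near orthogonality) For every cell and all real $e_j$,
$$\int_{\rm cell}\int\Big(\sum_je_jV_j\Big)^2\mathrm dy\,\mathrm dx\gtrsim\frac{r^k}{L^2Nh}\sum_je_j^2.$$

*Proof.* We use the following form of Ingham's inequality (Montgomery and Vaughan, 1974). If real frequencies $\zeta_l$ have gaps at least $\tau$, and an interval $I$ has length at least $4\pi/\tau$, then

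$$\int_I\Big|\sum_lc_le^{\mathrm i\zeta_lu}\Big|^2\mathrm du\geqslant\frac{|I|}2\sum_l|c_l|^2.\tag{B.5}$$

The Fourier transform of $V_j$ in $y$ is

$$\frac{\mathrm i}2e^{-h^2\omega^2/2}\sin\{\omega v(x)\}(1-e^{-\mathrm i\omega h})\ \cdot\ e^{\mathrm i\omega g_j(x)}1_{S_j}(x).$$

Restrict to $1/h\leqslant\omega\leqslant2/h$ and to the cube of side $4\eta r$ at the center of the cell. There the first factor has modulus $\gtrsim1/L$, and it does not depend on $j$. Expanding the periodic part of the second factor gives

$$e^{\mathrm i\omega g_j(x)}1_{S_j}(x)=e^{\mathrm i\omega b}\sum_{q\in\mathbb Z}\varphi_q\,e^{-\mathrm i(\omega h+2\pi q)t}\,e^{\mathrm i(\omega a+2\pi qz)'x},$$

where $\varphi_q=\int_0^{1/(4N)}e^{-\mathrm i(\omega h+2\pi q)u}\,\mathrm du$. For $N\leqslant q<2N$, the phase in this integral varies by at most $\pi$, so $|\varphi_q|\geqslant1/(2\pi N)$.

The frequencies $\omega a_1+2\pi q\eta/h$, indexed by $(a_1,q)$, have gaps at least $\tau=\eta/(Ah)$. Our bound on $A$ gives $4\eta r\geqslant4\pi/\tau$. Apply (B.5) in $x_1$, passing to the $L_2$ limit in the series, and keep only $N\leqslant q<2N$.

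For each such $q$ and each $l\geqslant2$, the values $2\pi qz_l$ are at least $2\pi\eta/h$ apart. The values $\omega a_l$ span less than $2\eta/h$. Hence the frequencies $\omega a_l+2\pi qz_l$ again have gaps at least $\tau$, and (B.5) applies successively in $x_2,\ldots,x_k$. Over the small cube,

$$\begin{aligned}\int\Big|\sum_je_je^{\mathrm i\omega g_j}1_{S_j}\Big|^2\mathrm dx&\gtrsim\frac{r^k}{N^2}\sum_{a,z}\sum_{q=N}^{2N-1}\Big|\sum_{b,t}e_je^{\mathrm i\omega b}e^{-\mathrm i(\omega h+2\pi q)t}\Big|^2\\&=\frac{r^k}N\sum_{a,z,t}\Big|\sum_be_je^{\mathrm i\omega b}\Big|^2.\end{aligned}$$

The equality is the discrete Parseval identity. Finally, apply (B.5) in $\omega$, where the frequencies $b$ have gaps $4\pi h$, and use Plancherel's theorem. □

A Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of all arrays. Greedy selection therefore gives at least $e^{D/10}$ admissible arrays at mutual distance at least $D/4$. By (B.2) and Lemma B.2, any two of them satisfy, under the uniform design,

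$$\|f^{\boldsymbol\xi}-f^{\boldsymbol\xi'}\|^2\gtrsim\frac{r^kD}{L^4m^2Nh}\asymp h^{2s}L^{-k-4}.\tag{B.6}$$

A design density bounded below changes only the constant. By (B.4) and Fano's inequality, the minimax risk is at least a constant times the right side whenever $nh^{2s}\leqslant D/40$. This holds for $h=n^{-1/(2s+d)}(\log n)^{-C}$ with $C$ large, which completes the proof of Theorem 2.1. □

#### B.4 *Proof of Theorems 2.2(ii) and 3.1(ii)*

Fix $k_0\geqslant2$ and use the preceding construction in dimension $k_0$. Form $K=\lfloor k/(k_0+1)\rfloor$ disjoint blocks of coordinates $(x_0^l,x^l)\in[0,1]\times[0,1]^{k_0}$. Under $\lambda$, a block $l$ is chosen uniformly, $x_0^l=1$, the vector $x^l$ is uniform, and all other coordinates vanish.

Any $K$ members of $\mathcal R$ in dimension $k_0$ are the restrictions to these blocks of one member in dimension $k$. Indeed, draw $(a^l,t^l)$ independently from their representing measures and use the half-space

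$$\sum_l\{(a^l)'x^l+(2-t^l)x_0^l\}\geqslant2.$$

Its coefficients are nonnegative, with sum in $[K,3K]$, so it can be normalized as in (2.1). On block $l$, it reduces to $(a^l)'x^l\geqslant t^l$.

The law of the intercept and label in (B.1) is the same for all arrays. We may therefore join surfaces label by label and place a separate admissible $f^{\boldsymbol\xi}$ on each block. At least a fraction $2^{-K}$ of the $2^{KD}$ joint arrays are admissible on every block. Greedy selection gives $e^{KD/10}$ of them at mutual distance at least $KD/4$. Averaging over blocks preserves (B.4) and (B.6), with $k_0$ in place of $k$.

Fano's inequality now requires only $nh^{2s}\leqslant KD/40$. This gives the lower bound

$$(k/n)^{2s/\{2s+d(s,k_0)\}+o(1)}.$$

Since $k_0$ is arbitrary and $d(s,k_0)\to2s+3$, Theorem 2.2(ii) follows from this and part (i).

These densities are bounded by 1, so their squared Hellinger distances are at least a quarter of their squared $L_2$ distances. For $s\leqslant2$, (B.3) gives (C1) with $\Lambda_x(y)=Ce^{C|y|}\bar f_x(y)$ and $C$ independent of $k_0$. Each $(a^l)'x^l$ has density at most $k_0$ on its block, so the probability in (C2) is at most $6Kk_0\delta\leqslant n^2\delta$. This proves Theorem 3.1(ii). □

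### C. *Proof of Theorem 3.1(i)*

We use the general contraction theorem (Ghosal and van der Vaart, 2017, Theorem 8.9) for densities with respect to $\lambda\otimes\mathrm dy$. Suppose that $\bar\epsilon\geqslant\epsilon$ and that:

- the prior gives mass at least $e^{-n\epsilon^2}$ to the set where $E_f\log(f/f_P)$ and $E_f\log^2(f/f_P)$ are at most $\epsilon^2$;
- some set of prior mass at least $1-e^{-5n\epsilon^2}$ has Hellinger entropy at most $n\bar\epsilon^2$ at radius $\bar\epsilon$.

Then the expected posterior mass of $\{d_H>C\bar\epsilon\}$ tends to zero as $n\epsilon^2\to\infty$. The constants in its proof are universal, so the model may vary with $n$.

Put

$$\ell=\log n,\qquad h=(k/n)^{1/(4s+3)},\qquad J_0=\lceil h^{-2}\rceil,\qquad N=\lceil h^{-2s-1}\rceil.$$

Then $kNJ_0\leqslant4nh^{2s}$ and $h^{2s}\geqslant n^{-1/2}$. Since $d_H^2\leqslant2$, we may assume that $h$ is smaller than any prescribed negative power of $\ell$. Choose $T=C\ell$ with $\Pr(|\beta_0|+\beta_1>T-2)\leqslant n^{-2}$. Constants below do not depend on $k$, $\lambda$ or $f$.

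#### C.1 *Approximation by a finite mixture*

If $|\beta_0|+\beta_1\leqslant T$, sample $J_0$ indicators from the measure representing $(\mu+T)/(2T)$ and put $\hat\mu=-T+(2T/J_0)\sum_jI_j$. Otherwise put $\hat\mu=0$. Let $\bar f_x(y)=E\phi_h\{y-\hat\mu(x)\}$.

The sampling error of $\hat\mu$ is as large as the bandwidth, but its law at $x$ depends on $\mu$ only through $u=\mu(x)$. Specifically, $\hat\mu(x)$ equals $y_j=-T+2Tj/J_0$ with probability

$$b_j(u)=\binom{J_0}jq^j(1-q)^{J_0-j},\qquad q=\frac{u+T}{2T}.$$

Sampling therefore acts on $f_x$ as a Bernstein polynomial smoother (compare Petrone, 1999). Put $W(u,y)=\sum_jb_j(u)\phi_h(y-y_j)$ for $|u|\leqslant T$, and

$$\tilde f_x(y)=1\{|y|\leqslant T-1\}\int_{|u-y|\leqslant1}W(u,y)f_x(u)\,\mathrm du.$$

The choice of $T$, Hoeffding's inequality and the normal tail bound give $\|\bar f_x-\tilde f_x\|_1\leqslant Ch^{2s}$.

The measure $b_j(u)\,\mathrm du$ has mass $2T/(J_0+1)$. Once normalized, it is a rescaled beta distribution with mean $y_j+O(T/J_0)$ and variance $O(T^2/J_0)$. The grid $(y_j)$ has mesh at most $2Th^2\leqslant h^{3/2}$. By Poisson summation, for $|y|\leqslant T-1$ and $l=0,1,2$, the sum $(2T/J_0)\sum_j(y_j-y)^l\phi_h(y-y_j)$ equals the $l$th moment of $\phi_h$ up to $O(h^2)$. Consequently

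$$\int W\,\mathrm du=1+O(h^2),\qquad\int(u-y)W\,\mathrm du=O(Th^2),\qquad\int(u-y)^2W\,\mathrm du=O(T^2h^2).$$

Restricting to $|u-y|\leqslant1$ changes the first two integrals by $O(T^2h^2)$. Condition (C1) and Hölder's inequality give $|\tilde f_x-f_x|\leqslant C(Th)^s\Lambda_x$ on $|y|\leqslant T-1$. Hence $d_H^2(f,\bar f)\leqslant\ell^Ch^{2s}$.

Now take independent copies $\hat\mu_1,\ldots,\hat\mu_N$, and put $g_x(y)=N^{-1}\sum_l\phi_h\{y-\hat\mu_l(x)\}$. Pointwise, $E(g-\bar f)^2\leqslant\bar f/(Nh)$. Splitting the integral at $|y|=T+1$ gives $E\,d_H^2(g,\bar f)\leqslant CTh^{2s}$.

Put $\delta=n^{-5}$, and let $S$ be the union of the slabs $|a'x-t|\leqslant3\delta$ over all sampled half-spaces with $0<t\leqslant1$. On these thresholds the sampling measure is dominated by $Q$. Thus (C2) gives $E\lambda(S)\leqslant3NJ_0n^2\delta\leqslant Cn^{-2}$. By Markov's inequality, we can fix a realization with

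$$d_H^2(f,g)\leqslant\ell^Ch^{2s},\qquad\lambda(S)\leqslant Cn^{-2}.$$

#### C.2 *Prior mass*

Write each $\hat\mu_l$ as an intercept in $[-T,T]$ plus a multiple in $[0,2T]$ of an average of $J_l\leqslant J_0$ indicators with $0<t\leqslant1$. If there are none, use one arbitrary indicator with multiple zero. Consider the following event $\mathcal B$ in the stick-breaking representation.

- For $l\leqslant N$, atom $l$ has $J_l$ terms, all with $\nu_j\geqslant n^6/2$. Its parameters $\beta_0,\beta_1,w,\alpha_j,m_j$ are within $\ell_1$ distance $\delta$ of those of $\hat\mu_l$, with $m_j$ matched to the threshold. Also $|\sigma^{-2}-h^{-2}|\leqslant\delta$.
- Atom $N+1$ has $|\beta_0|+\beta_1\leqslant1$ and $1\leqslant\sigma\leqslant2$.
- The first $N+1$ stick-breaking fractions are within $\delta$ of those giving equal weights $1/(N+1)$.

An $\ell_1$ ball of radius $\delta$ about a point of $\mathbb S^k$ has uniform probability at least $(\delta/2)^{k-1}$. The required number of terms has probability at least $e^{-1}\rho^{J_0}/J_0!$. The requirements on $\beta_0,\beta_1,\sigma$ have probability at least $\delta^3e^{-C(T^2+h^{-2})}$. The $\mathrm{Beta}(1,M)$ density is at least $M$. Multiplying these bounds gives

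$$\log\Pi(\mathcal B)\geqslant-CkNJ_0\ell^2\geqslant-C\ell^2nh^{2s}.$$

On $\mathcal B$ and for $x\notin S$, each two-sided power term differs from its indicator by at most $e^{-\nu_j\delta}\leqslant e^{-n/2}$. The integrated $L_1$ distance between $f_P$ and $g$ is therefore at most $2/(N+1)+C/n$. It follows that $d_H^2(f,f_P)\leqslant\ell^Ch^{2s}$.

Atom $N+1$ ensures that $\log(f/f_P)\leqslant C\ell+y^2$. For $U\geqslant1$ and $0\leqslant z\leqslant e^U$,

$$z\log z-z+1\leqslant CU(\sqrt z-1)^2,\qquad z\log^2z\leqslant CU^2(\sqrt z-1)^2.$$

Apply these with $z=f/f_P$ and $U=C\ell^2$. The set where $z>e^U$ lies in $|y|>T$. By (2.3) and the Cauchy–Schwarz inequality, it contributes at most $C\ell^2/n$ to either log-likelihood moment. The prior mass requirement thus holds with $\epsilon^2=\ell^Ch^{2s}$, which we may assume is at most 1.

#### C.3 *Sieve*

We adapt the stick-breaking sieve of Shen *and others* (2013). Put $N^*=\lceil7n\epsilon^2/k\rceil\leqslant8n\epsilon^2/k$. Require that the first $N^*$ atoms carry weight at least $1-1/n$ and have at most $4N^*$ ridge terms in total. Require also that each has $|\beta_0|,\beta_1\leqslant n^2$ and $e^{-n^2}\leqslant\sigma^{-2}\leqslant n^2$.

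Minus the logarithm of the remaining weight is gamma with shape $N^*$ and rate $M$. The number of ridge terms is $N^*$ plus a $\mathrm{Poi}(N^*\rho)$ variable. Since $M=\rho=e^{-k}$, the requirements fail with probability at most

$$\frac{(M\ell)^{N^*}}{N^*!}+\frac{(N^*\rho)^{3N^*}}{(3N^*)!}+CN^*e^{-n^2/C}\leqslant(n+1)e^{-kN^*}+CN^*e^{-n^2/C}\leqslant e^{-5n\epsilon^2}.$$

There are at most $2^{4N^*}$ ways to allocate the ridge terms, and each leaves at most $CkN^*$ real parameters. With $\log\sigma$ in place of $\sigma$, every parameter ranges over an interval of length at most $n^C$. The partial derivatives of $G$ in $u$, $m$ and $\nu$ are bounded by $\nu$. Hence the mixture of the first $N^*$ atoms is $n^C$-Lipschitz in its parameters, in $L_1(\mathrm dy)$ and uniformly in $x$.

The sieve therefore has $L_1$ entropy at most $CkN^*\ell\leqslant C\ell n\epsilon^2$ at radius $C/n$. Since $d_H^2$ is bounded by the $L_1$ distance, the contraction theorem applies with $\bar\epsilon^2=C\ell\epsilon^2$. □
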